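# The Optimal Number of Random Measurements for Nonuniform Compressed Sensing with Coherent Tight Frames and Convex Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many nonadaptive linear measurements are needed to recover each fixed signal with high probability, when the cost of decoding is unrestricted. The result covers every tight frame, in the analysis and synthesis models, and every convex signal class in $\mathbb R^n$. The answer is a packing dimension $s$. A random scheme with failure probability $\gamma$ needs at least $(1-\gamma)s-1/3$ measurements. Conversely, $(1+\eta)s+1$ Gaussian measurements suffice, with a Euclidean error that is larger by a factor depending only on $\eta$ and on the constant in the required error bound. If $m$ adaptive measurements succeed with probability $2/3$, then $s\le\min\{C^m,Cm\log 2n\}$, and both terms are attained up to the value of $C$. We also construct tight frames of bounded redundancy for which $O(\log n)$ measurements suffice, while the $l_1$-analysis method needs order $n$.

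## 1. Introduction

Compressed sensing seeks to recover a structured signal $f\in\mathbb R^n$ from
$$y=\Phi f+z,\tag{1}$$
where $\Phi\in\mathbb R^{m\times n}$ has few rows and $\|z\|_2\le\varepsilon$ [1, 2]. The structure is often described by a tight frame $D\in\mathbb R^{n\times d}$, $DD^*=I$, whose columns may be highly coherent. In the synthesis model, $f$ is close to $\mathcal S_k=\{Dx:\|x\|_0\le k\}$. In the analysis model, the $l_1$ distance $\sigma_k(f)$ from $D^*f$ to the $k$-sparse vectors is small. The standard decoder for the latter model is the $l_1$-analysis method
$$\min_g\|D^*g\|_1\quad\text{subject to}\quad\|\Phi g-y\|_2\le\varepsilon,\tag{2}$$
and the standard goal is the estimate
$$\|\hat f-f\|_2\le C_0\big(\varepsilon+\sigma_k(f)/\sqrt k\big).\tag{3}$$

Candès et al. [3] derived (3) from the restricted isometry property adapted to $D$ ($D$-RIP). Let $\delta_k$ and $\theta_{k,k}$ be the smallest constants such that, for all $k$-sparse $x,x'$,
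$$\big|\|\Phi Dx\|_2^2-\|Dx\|_2^2\big|\le\delta_k\|Dx\|_2^2,$$
$$|\langle\Phi Dx,\Phi Dx'\rangle-\langle Dx,Dx'\rangle|\le\theta_{k,k}\|x\|_2\|x'\|_2.$$
The sufficient condition $\delta_{2k}<0.08$ of [3] was followed by $\delta_k+1.25\theta_{k,k}<1$ [4], by $\delta_k<1/3$ [5], and by the condition $\delta_k+\theta_{k,k}<1$ of Wang and Wang [6]. The benefit shown in [6] is a smaller sufficient number of random measurements. Other upper bounds for this number appear in [7, 8]. These results leave open how many measurements a given frame really requires, and whether a matrix designed for the frame, adaptive measurements, or another decoder could do much better.

Lower bounds for random matrices are known mainly for orthonormal bases. Do Ba et al. [9] proved that the $l_1/l_1$ guarantee requires order $k\log(n/k)$ nonadaptive measurements. Price and Woodruff [10] proved that the $l_2/l_2$ guarantee requires order $\log\log n$ adaptive ones. For general convex classes, the known lower bounds use Bernstein numbers (see [11]), which miss such factors. Even for the $l_1$ ball and a fixed error in $l_\infty$, the nonadaptive bound of Kunsch, Novak, and Wnuk [12] is only of order $\sqrt{\log n}$. Upper bounds in terms of metric entropy are given in [13]. For signals drawn from a known distribution, related characterizations appear in [14, 15].

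In this paper we settle the nonadaptive problem for nonuniform recovery, in which each fixed signal must be recovered with high probability. Theorem 6 shows that one packing dimension governs the number of measurements for every frame and every convex class, and that Gaussian matrices attain it up to a constant factor in the error. It also gives sharp limits on the gain from adaptivity. Our decoder searches over nets, and we make no claim that it is efficient.

Section 2 contains the two information inequalities behind the lower bounds. Section 3 proves the main theorem and compares it with the $D$-RIP approach.

## 2. Preliminaries

Throughout, $C$ denotes absolute constants, $\log$ is the natural logarithm, $I$ is mutual information, and $y_{<i}=(y_1,\dots,y_{i-1})$. We begin with two standard lemmas. The first is the Donsker–Varadhan inequality [16].

**Lemma 1.** *Let $\mathbb P$ be the joint law of $(X,Y)$ and $\mathbb P_0$ the product of its marginals. For measurable $\varphi\ge1$,*
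$$\mathbb E\log\varphi\le I(X;Y)+\log\mathbb E_0\varphi.\tag{4}$$
*In particular, if $\mathbb P_0(E)\le p$, then $\varphi=1+\mathbf 1_E/p$ gives*
$$\mathbb P(E)\log(1/p)\le I(X;Y)+\log2.\tag{5}$$

The second is a variant of the Gaussian channel estimate used in [10].

**Lemma 2.** *Let $F=F'+F''$, where $F''$ is Gaussian with invertible covariance $\Sigma$ and is independent of $(X,F')$. Let $y_i=\langle a_i,F\rangle$, where $a_i$ is a measurable function of $y_{<i}$. Put*
$$\lambda_i=\max\{\langle b,F'\rangle:\ b\in\operatorname{span}(a_1,\dots,a_i),\ \langle\Sigma b,b\rangle\le1\}.$$
*Then $I(X;y_{\le m})\le\sum_{i\le m}\mathbb E\log(2+\lambda_i^2)$.*

*Proof.* If $a_i$ lies in the span of the earlier vectors, then $y_i$ adds no information. Otherwise, let $b_i$ be the unit vector obtained from it by the Gram–Schmidt process for the inner product $\langle\Sigma\,\cdot,\cdot\rangle$. Given $y_{<i}$, observing $y_i$ is equivalent to observing $\langle b_i,F-\mathbb EF''\rangle$. Given $(X,F',y_{<i})$, this variable has law $N(\mu,1)$ with $|\mu|=|\langle b_i,F'\rangle|\le\lambda_i$.

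The information $I(X,F';y_i\mid y_{<i})$ is at most the expected relative entropy of this law with respect to any fixed law. For the standard Cauchy law, Jensen's inequality bounds the relative entropy by
$$\log\pi-\tfrac12\log(2\pi e)+\log(2+\mu^2)\le\log(2+\lambda_i^2).$$
The chain rule completes the proof. $\square$

We now prove the two main tools. An exact real measurement can carry unlimited information, and a convex class need not have room for much Gaussian noise. We therefore hide a signal behind smaller, independent copies of itself.

**Lemma 3.** *Let $x_0,x_1,\dots$ be independent and uniform on a finite subset of $\mathbb R^n$, let $0<\beta<1$, and put $f=(1-\beta)\sum_{j\ge0}\beta^jx_j$. For every $\Phi\in\mathbb R^{m\times n}$,*
$$I(x_0;\Phi f)\le m\log(1/\beta).$$

*Proof.* Write $Y=\Phi f=(1-\beta)\Phi x_0+\beta Y'$, where $Y'$ has the law of $Y$ and is independent of $x_0$. Let $G$ be an independent standard Gaussian vector. The differential entropy $\psi(u)=h(Y+uG)$ is finite and nondecreasing for $u>0$. Hence
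$$I(x_0;Y+uG)=\psi(u)-h(\beta Y'+uG)=\psi(u)-\psi(u/\beta)+m\log\frac1\beta\le m\log\frac1\beta.$$
Let $u\to0$ and use the lower semicontinuity of mutual information under weak convergence. $\square$

*Remark 4.* Superposition at geometric scales was used in [9], together with rounding and communication complexity. Lemma 3 can also be deduced from the dimension formula of Feng and Hu [17] for self-similar measures. Its proof requires a fixed matrix. For adaptive measurements we use polynomially decaying weights and control all scales in a single induction.

**Lemma 5.** *Let $u_1,u_2,\dots$ be uniform on the standard basis of $\mathbb R^N$ and let $g_2,g_3,\dots$ be standard Gaussian variables, all independent. For $0<\beta\le1/8$, put*
$$F=\sum_{r\ge1}\xi_ru_r,\qquad\xi_1=1,\qquad\xi_r=\frac{\beta}{2r^2}\Big(1+\frac{g_r}{2r}\Big)\quad(r\ge2).$$
*Let $y_i=\langle a_i,F\rangle$, where $a_i$ is a measurable function of $y_{<i}$. There is an absolute constant $C_1$ such that, for every $N$ and $m$,*
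$$I(u_1;y_{\le m})\le C_1^m\log(1/\beta).$$

*Proof.* For $r\ge1$, split $F$ into $F'=\sum_{q\le r}\xi_qu_q$ and $F''=F-F'$. Given $u_{>r}$, the vector $F''$ is Gaussian, with covariance
$$\Sigma=\sum_{q>r}\Big(\frac{\beta}{4q^3}\Big)^2u_qu_q^*.$$
This matrix is almost surely invertible. Let $\lambda_i(r)$ be the corresponding quantity of Lemma 2. Since $u_{\le r}$ and $u_{>r}$ are independent,
$$I(u_{\le r};y_{\le i})\le I(u_{\le r};y_{\le i}\mid u_{>r})\le\Psi_i(r):=\sum_{l\le i}\mathbb E\log\big(2+\lambda_l(r)^2\big).$$
We prove by induction on $i$ that
$$\Psi_i(r)\le C_1^i\log(r/\beta)\quad\text{for all }r\ge1.\tag{6}$$
The case $i=0$ is trivial. Assume (6) for $i-1$, fix $r$, and put $B=C_1^{i-1}$. We take $C_1\ge2$, so that $B\ge i$.

*Step 1: reduction to a covering time.* Let $A$ have rows $a_1,\dots,a_i$. It is a function of $y_{<i}$. Say that a list $v_1,\dots,v_K$ *covers* $u$ if $Au=\sum_l\alpha_lAv_l$ with all $|\alpha_l|\le1$. Let $H$ be the least positive integer such that $u_{r+1},\dots,u_{r+H^2}$ covers each of $u_1,\dots,u_r$. Put $J=r+H^2\le2rH^2$.

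Suppose that $b$ is in the row space of $A$ and $\langle\Sigma b,b\rangle\le1$. Then $|\langle b,u_l\rangle|\le4J^3/\beta$ for $r<l\le J$. Covering gives $|\langle b,u_q\rangle|\le4J^4/\beta$ for $q\le r$. Thus $\lambda_i(r)\le4\Xi J^4/\beta$, where $\Xi=\sum_q|\xi_q|$ satisfies $\Xi\ge1$ and $\mathbb E\Xi\le2$. Consequently,
$$\Psi_i(r)-\Psi_{i-1}(r)\le2\log(10/\beta)+8\log(2r)+16\,\mathbb E\log H.\tag{7}$$

*Step 2: covering by fresh samples.* Fix $A$. Among any $K+1$ vectors, at most $i$ are not covered by the other $K$. Indeed, choose among their images a basis of maximal volume for the span of these images, and apply Cramer's rule. By exchangeability, $K$ independent uniform basis vectors fail to cover a further one with probability at most $i/(K+1)$.

Let $\kappa(A,u)$ be the least $K\ge1$ for which $K$ fresh samples cover $u$ with probability at least $1/2$. Put $K_*=\max_{q\le r}\kappa(A,u_q)$. Under the product of the laws of $y_{<i}$ and $u_{\le r}$, Markov's inequality and a union bound give $\mathbb P_0(K_*>v)\le2ri/v$ for $v>0$. Hence $\mathbb E_0\sqrt{K_*}\le2\sqrt{2ri}$. By (4) and the induction hypothesis,
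$$\mathbb E\log K_*\le2B\log(r/\beta)+\log(8ri).\tag{8}$$

*Step 3: replacing fresh samples by the actual ones.* For an integer $K\ge1$, the event $E_K=\{K_*\le K<H\}$ depends only on $y_{<i}$ and $u_{\le r+K^2}$. Divide $u_{r+1},\dots,u_{r+K^2}$ into $K$ blocks of length $K$. Under the product law, given $A$ and $u_{\le r}$ with $K_*\le K$, the blocks cover a given $u_q$ independently, each with probability at least $1/2$. Therefore
$$\mathbb P_0(E_K)\le r2^{-K}\le2^{-K/2}\qquad(K\ge2r).$$
Apply (5), using the induction hypothesis at the larger index $r+K^2\le2K^2$. For $K\ge2r$ this gives
$$\mathbb P(E_K)\le\frac{3B\log(4K^2/\beta)}{K}\le\frac{9B\log(1/\beta)}{\sqrt K}.$$
Let $K_0=\lceil\max\{2r,(9B\log(1/\beta))^2\}\rceil$. Since $\{H>K\}\subset\{K_*>K\}\cup E_K$,
$$\mathbb E\log H=\sum_{K\ge1}\log\frac{K+1}{K}\,\mathbb P(H>K)\le\mathbb E\log K_*+\log K_0+\sum_{K\ge K_0}\frac{\sqrt{K_0}}{K^{3/2}}.\tag{9}$$
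The last sum is at most $3$.

Because $B\ge i$ and $\log(r/\beta)>2$, inequalities (7)–(9) yield $\Psi_i(r)-\Psi_{i-1}(r)\le CB\log(r/\beta)$, where $C$ does not depend on $C_1$. Taking $C_1\ge C+1$ proves (6). The lemma is the case $r=1$. $\square$

## 3. Optimal Numbers of Measurements

A *scheme* with $m\ge1$ measurements draws a random seed independently of $f$, observes the exact values $y_i=\langle a_i,f\rangle$ for $i\le m$, and returns $\hat f$. It is *nonadaptive* if $a_i$ depends only on the seed. In an *adaptive* scheme, $a_i$ may also depend on $y_{<i}$. All maps are assumed measurable.

A *tolerance* is a function $\rho:\mathbb R^n\to[0,\infty]$. A scheme *meets* $\rho$ with failure probability $\gamma$ if
$$\mathbb P\big(\|\hat f-f\|_2\le\rho(f)\big)\ge1-\gamma\quad\text{for every }f\in\mathbb R^n.$$
For $L\ge1$, call $\rho$ *$L$-regular* if
$$\rho\big((1-\beta)x+\beta g\big)\le2t+L\beta\operatorname{diam}T\tag{10}$$
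whenever $t>0$, $T\subset\{\rho\le t\}$ is finite, $x\in T$, $g\in\operatorname{conv}T$, and $0\le\beta\le1$. There are three main examples, in which $C_0\ge1$.

* *Convex classes.* A tolerance that is constant on a convex set and infinite elsewhere is $1$-regular.
* *Synthesis model.* The tolerance $C_0\operatorname{dist}(f,\mathcal S_k)$ is $C_0$-regular because it is $C_0$-Lipschitz. Any nonempty set may replace $\mathcal S_k$.
* *Analysis model.* The tolerance $C_0\sigma_k(f)/\sqrt k$ is $C_0$-regular.

To check the last claim, let $\Omega$ index the $k$ largest entries of $D^*x$ in absolute value. For $x'\in T$, separating the $k$ largest entries of $D^*x'$ gives
$$\|(D^*x')_{\Omega^c}\|_1\le\sigma_k(x')+\sigma_k(x)+\sqrt k\,\|x-x'\|_2.$$
The function $\|(D^*f)_{\Omega^c}\|_1$ is convex and dominates $\sigma_k(f)$, so (10) follows.

A set is *$u$-separated* if its mutual distances exceed $u$. The *packing dimension* of an $L$-regular tolerance is
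$$\dim\rho=\sup_{t,T}\frac{\log|T|}{\log(L\operatorname{diam}T/t)}.\tag{11}$$
The supremum is over $t>0$ and finite $8t$-separated sets $T\subset\{\rho\le t\}$ with $|T|\ge2$. It is zero if there is no such set. Our main result is as follows.

**Theorem 6.** *Let $\rho$ be an $L$-regular tolerance on $\mathbb R^n$.*

*(i) (Nonadaptive lower bound) If a nonadaptive scheme with $m$ measurements meets $\rho$ with failure probability $\gamma$, then*
$$m\ge(1-\gamma)\dim\rho-\tfrac13.\tag{12}$$

*(ii) (Gaussian upper bound) Let $s\ge\dim\rho$, $M\ge s+1$, and $\varepsilon\ge0$. Let $\Phi\in\mathbb R^{M\times n}$ have independent $N(0,1/M)$ entries. There is a decoder for (1) with the following property. For each $f$, with probability at least $1-e^{-M}$, all $z$ with $\|z\|_2\le\varepsilon$ give*
$$\|\hat f-f\|_2\le2\Lambda\max\Big\{\varepsilon,\ \inf_g\big(\|f-g\|_2+\rho(g)\big)\Big\},\qquad\Lambda=(1500^ML^s)^{1/(M-s)}.\tag{13}$$

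*(iii) (Adaptive lower bound) If an adaptive scheme with $m$ measurements meets $\rho$ with failure probability $1/3$, then*
$$\dim\rho\le\min\{C^m,\ Cm\log2n\}.\tag{14}$$

*Remark 7.* If $M\ge(1+\eta)s+1$, then $\Lambda\le1500(1500L)^{1/\eta}$. Suppose that some nonadaptive scheme meets $\rho$ with $m$ measurements. By (i), we may take $s=(m+1/3)/(1-\gamma)$ in (ii). For small $\gamma$ and $\eta$ and large $m$, a Gaussian matrix with almost the same number of rows therefore meets a constant multiple of $\rho$. It is also robust to noise, although no robustness was assumed of the original scheme.

*Remark 8.* The proofs of (i) and (iii) use no property of the Euclidean norm beyond the norm axioms. These two parts remain true when errors, distances, and diameters are all measured in any other norm.

*Proof of Theorem 6.* For the lower bounds, fix $t$ and $T$ as in (11), and put $\beta=t/(L\operatorname{diam}T)<1/8$. Consider a signal
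$$f=(1-\beta')x+\beta'g,\qquad x\in T,\quad g\in\operatorname{conv}T,\quad0\le\beta'\le\beta.\tag{15}$$
Then $\rho(f)\le3t$ and $\|f-x\|_2\le t$. When the scheme succeeds, $\|\hat f-x\|_2\le4t$, so $x$ is the unique point of $T$ nearest to $\hat f$.

We shall choose $f$ at random, with $x$ uniform on $T$. If the nearest point equals $x$ with probability at least $p$, then the same holds for some fixed seed. For that seed, (5) gives
$$p\log|T|\le I(x;y_{\le m})+\log2.\tag{16}$$

(i) Take $f$ from Lemma 3, with $x_0=x$ uniform on $T$. It has the form (15). Thus
$$(1-\gamma)\log|T|\le m\log(1/\beta)+\log2\le(m+\tfrac13)\log(1/\beta).$$
Taking the supremum in (11) proves (12).

(ii) For $j\in\mathbb Z$, fix an enumerated maximal $8\cdot2^j$-separated subset $\mathcal N_j$ of $\{\rho\le2^j\}$. By (11), a ball of radius $R\ge2^j$ contains at most $(2LR/2^j)^s$ of its points.

Call $(j,x)$ *admissible* if
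$$2^j\ge\varepsilon,\qquad x\in\mathcal N_j,\qquad\|y-\Phi x\|_2\le28\cdot2^j.$$
At each level $j$ that has an admissible point, select the first one. The decoder returns the point selected at the lowest such level. If these levels are unbounded below, it returns the lexicographically least cluster point of the selected points as $j\to-\infty$, provided that they remain bounded. In all other cases it returns $0$.

Let $\tau$ be the maximum in (13), which we may assume finite, and take any $j_0$ with $2^{j_0}>\tau$. There is $g$ with $\|f-g\|_2+\rho(g)<2^{j_0}$. Hence there is $x_0\in\mathcal N_{j_0}$ with $\|f-x_0\|_2\le9\cdot2^{j_0}$. For fixed $h\ne0$ we have the standard estimates
$$\mathbb P(\|\Phi h\|_2>3\|h\|_2)\le e^{-2M},\qquad\mathbb P(\|\Phi h\|_2\le u\|h\|_2)\le(\sqrt e\,u)^M.\tag{17}$$
By the first, $(j_0,x_0)$ is admissible for all permitted $z$, except with probability $e^{-2M}$.

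Every admissible pair satisfies $\|\Phi(f-x)\|_2\le29\cdot2^j$. We exclude this inequality for $j\le j_0$ and $\|f-x\|_2>R:=\Lambda2^{j_0}$ by a union bound over shells, in the manner of Indyk and Naor [18].

For $l\ge0$, put $a=\Lambda2^{l+j_0-j}$. The shell $2^lR<\|f-x\|_2\le2^{l+1}R$ contains at most $(4La)^s$ points of $\mathcal N_j$. By (17), each satisfies the inequality with probability at most $(48/a)^M$. Since $M-s\ge1$, the sum over $l\ge0$ and $j\le j_0$ is at most
$$4(4L)^s48^M\Lambda^{s-M}\le(192/1500)^M\le e^{-2M}.$$

We have found an event of probability at least $1-e^{-M}$ on which level $j_0$ has an admissible point, and all admissible points at levels $j\le j_0$ lie within $\Lambda2^{j_0}$ of $f$. On this event, $\|\hat f-f\|_2\le\Lambda2^{j_0}$. If $\tau>0$, choose $j_0$ with $2^{j_0}\le2\tau$. If $\tau=0$, then with probability at least $1-e^{-M}$ these events occur for infinitely many negative $j_0$, and so $\hat f=f$.

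(iii) Write $T=\{x^1,\dots,x^N\}$. Take $F$ from Lemma 5, and put
$$f=\sum_lF_lx^l\Big/\sum_lF_l.$$
With probability at least $0.99$, we have $|g_r|\le2r$ for all $r\ge2$. Then $0\le\xi_r\le\beta/r^2$, so $f$ has the form (15), with $x$ the point indexed by $u_1$.

After measuring $\sum_lF_l$, one can simulate each measurement of $f$ by one measurement of $F$. Lemma 5 and (16) give
$$\tfrac12\log|T|\le C_1^{m+1}\log(1/\beta)+\log2.$$
This proves the first bound in (14).

For the second, let $n'\le n$ be the dimension of the affine hull of $T$. By John's theorem, there are affine coordinates on this hull in which $\operatorname{conv}T$ contains the unit ball and lies in the concentric ball of radius $n'$. In these coordinates, take
$$f=(1-\beta)x+\frac{\beta G}{10\sqrt{n'}},$$
where $G$ is standard Gaussian and independent of $x$. Again (15) holds with probability at least $0.99$. Lemma 2 applies with $\lambda_i\le10n^{3/2}/\beta$. Hence
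$$\tfrac12\log|T|\le m\log(2+100n^3/\beta^2)+\log2\le Cm\log(2n)\log(1/\beta).\qquad\square$$

For the analysis model, the answer can be expressed at a single scale. For real $\kappa>0$, let $E_D(\kappa)$ be the base two logarithm of the largest size of a $\frac12$-separated subset of
$$\mathcal K_\kappa=\{h:\ \|h\|_2\le1,\ \|D^*h\|_1\le\sqrt\kappa\}.$$

**Corollary 9.** *Let $D$ be any tight frame.*

*(i) With $M\ge2E_D(3k)+1$ Gaussian measurements, a suitable decoder satisfies (3), with an absolute constant $C_0$, for each $f$ with probability at least $1-e^{-M}$.*

*(ii) Suppose that a scheme satisfies (3), with $\varepsilon=0$ and a constant $C_0$, for each $f$ with probability at least $2/3$. Put $E=E_D(k/(16C_0)^2)$. Then $m\ge E/10$ if the scheme is nonadaptive, and $m\ge E/(C\log2n)$ in general.*

*Proof.* (i) Take $\rho=\sigma_k/\sqrt k$ and $L=1$, and let $t,T$ be as in (11). If $x,x'\in T$ and $\|x-x'\|_2\le R$ with $R>8t$, then
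$$\|D^*(x-x')\|_1\le\sqrt{2k}\,R+2t\sqrt k\le\sqrt{3k}\,R.$$
So the points of $T$ within distance $R$ of $x$ can be covered by $2^{E_D(3k)}$ balls of radius $R/2$ centered in $T$. Start from $R=\operatorname{diam}T$. After at most $\log_2(\operatorname{diam}T/t)$ halvings, each ball contains only one point of $T$. Hence $\dim\rho\le E_D(3k)$, and Theorem 6(ii) applies.

(ii) The scheme meets the tolerance that equals $1/16$ on the convex set $\mathcal K_{k/(16C_0)^2}$ and is infinite elsewhere. This tolerance has dimension at least $E/5$. Apply (12) and (14). $\square$

We next compare these numbers with the $D$-RIP. In the synthesis model, the condition of [6] costs only a constant factor more than the best nonadaptive scheme of order $2k$.

**Corollary 10.** *Suppose that a nonadaptive scheme with $m$ measurements meets $C_0\operatorname{dist}(f,\mathcal S_{2k})$ with failure probability $1/3$, where $C_0\ge1$. Then a Gaussian matrix with $M\ge Cm\log(2C_0)$ rows satisfies $\delta_k+\theta_{k,k}\le2/3$ with probability at least $1-2e^{-M/C}$.*

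*Proof.* The tolerance vanishes on the set $V$ of unit vectors of $\mathcal S_{2k}$. By (12), $V$ has $8t$-nets of size at most $(2C_0/t)^{2m}$ for $0<t\le1$. Dudley's inequality bounds its Gaussian width by $C\sqrt{m\log(2C_0)}$. The matrix deviation inequality [19, Section 9.1] then gives $\delta_{2k}\le1/3$ with the stated probability. Finally, $\theta_{k,k}\le\delta_{2k}$ [6, Lemma 1]. $\square$

The analysis model behaves differently, as the following construction shows.

**Lemma 11.** *Let $Q=20000$ and $n\ge Q$. There are a tight frame $D$ with $d\le Cn$ and a positive definite matrix $W$ with $\frac12I\preceq W^2\preceq2I$ such that, for $k=2d/Q$:*

*(a) each $D^*We_i$ is $k$-sparse and has $l_1$ norm at least $\sqrt{d/(4Q)}$;*

*(b) $E_D(3k)\le Q\log_2(9n)$.*

*Proof.* Let $\zeta\in\mathbb R^n$ have independent entries, equal to $1$ and $-1$ with probability $1/(2Q)$ each, and to $0$ otherwise. Put $\nu(h)=Q\,\mathbb E|\langle h,\zeta\rangle|$, so that $\nu(e_i)=1$.

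For unit $h$, the variable $\langle h,\zeta\rangle$ is subgaussian with variance $1/Q$. In particular, $\nu(h)$ is bounded below by a positive absolute constant. Let $Z$ have $d$ independent rows distributed as $\zeta$, where $d$ is a sufficiently large constant multiple of $Qn$. Bernstein's inequality on a net of the sphere shows that, with positive probability, all $h$ satisfy
$$\tfrac12\|h\|_2^2\le\tfrac Qd\|Zh\|_2^2\le2\|h\|_2^2,\qquad\tfrac12\nu(h)\le\tfrac Qd\|Zh\|_1\le2\nu(h).$$
Fix such a $Z$. Put $W=(\frac QdZ^*Z)^{1/2}$ and $D^*=\sqrt{Q/d}\,ZW^{-1}$. Then $DD^*=I$, and (a) follows from $\|Ze_i\|_0=\|Ze_i\|_1$.

For (b), let $Wh\in\mathcal K_{3k}$, so that $\nu(h)\le2\sqrt6$. Suppose that $\|v\|_\infty\le1$, $\|v\|_2^2\le Q$, and $h_iv_i\ge0$ for all $i$. Independence gives
$$\nu(h)\ge Q\,\mathbb E\big[\langle h,\zeta\rangle\sin\langle v,\zeta\rangle\big]=\sum_ih_i\sin v_i\prod_{l\ne i}\Big(1-\frac{1-\cos v_l}{Q}\Big)\ge\frac{\sin1}{2}\langle h,v\rangle.$$
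Thus $\langle h,v\rangle\le12$.

Let $h'$ be $h$ with its $Q$ largest entries in absolute value set to zero. Taking for $v$ the signs of those entries gives $\|h'\|_\infty\le12/Q$. If $\|h'\|_2>12/\sqrt Q$, then $v=\sqrt Q\,h'/\|h'\|_2$ is permitted and gives a contradiction. Hence $\|Wh'\|_2\le12\sqrt{2/Q}<1/8$.

So $\mathcal K_{3k}$ lies within $1/8$ of a union of $\binom nQ$ subspaces of dimension $Q$. The unit ball of each contains at most $9^Q$ points that are $\frac14$-separated. This proves (b). $\square$

**Corollary 12.** *For the frame and the sparsity level of Lemma 11:*

*(i) $O(\log n)$ Gaussian measurements give (3), with an absolute constant, for each $f$ with probability at least $1-1/n$;*

*(ii) for every random matrix with $m<n/(16Q)$ rows, there is a signal with $\sigma_k(f)=0$ that the noiseless method (2) recovers with probability less than $1/2$;*

*(iii) a fixed matrix and decoder that satisfy (3) for all $f$, with $\varepsilon=0$, need $m\ge n/(1+2QC_0^2)$.*

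*Proof.* Part (i) follows from Corollary 9. Let $P$ be the orthogonal projection onto the row space of $\Phi W$, so that $\sum_i\|Pe_i\|_2^2\le m$. The signals $f_i=We_i$ and $f_i'=WPe_i$ have the same measurements, and $\|D^*f_i'\|_1\le\sqrt{2d}\,\|Pe_i\|_2$.

By Lemma 11(a), method (2) can return $f_i$ only if $\|Pe_i\|_2^2\ge1/(8Q)$. This holds for at most $8Qm$ indices, and averaging over $i$ proves (ii).

In (iii), the decoder must return $f_i$ on these measurements. Applying (3) to $f_i'$ gives
$$\tfrac12(1-\|Pe_i\|_2^2)\le\|f_i-f_i'\|_2^2\le QC_0^2\|Pe_i\|_2^2.$$
Summing over $i$ proves (iii). $\square$

*Remark 13.* For this frame, the method (2) is exponentially far from optimal with every measurement matrix. No weakening of a sufficient condition for (2) can close the gap. The example reproduces, within the analysis model, the gap between uniform and nonuniform $l_2/l_2$ recovery found by Cohen, Dahmen, and DeVore [20].

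Theorem 6 also gives new bounds for the classical convex classes.

**Corollary 14.** *Consider schemes that succeed with probability at least $2/3$ on each signal of the class.*

*(i) Let $1\le p<q\le\infty$ and let $k$ be an integer with $1\le k\le n/8$. Nonadaptive recovery of the unit ball of $l_p^n$ with $l_q$ error $k^{1/q-1/p}/9$ requires $m\ge k\log(n/k)/C$.*

*(ii) For $n\ge3$, adaptive recovery of the unit ball of $l_1^n$ with $l_\infty$ error $1/9$ requires $m\ge(\log\log n)/C$.*

*Proof.* There are at least $(n/4k)^{k/2}$ subsets of $\{1,\dots,n\}$ of size $k$ whose pairwise intersections have fewer than $k/2$ elements [21]. Let $T$ consist of their indicator vectors multiplied by $k^{-1/p}$, and put $t=k^{1/q-1/p}/9$. The mutual $l_q$ distances lie between $9t$ and $18t$. Now (i) follows from (12) and Remark 8. For (ii), apply (14) in the same way to the standard basis. $\square$

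*Remark 15.* For $k=1$, part (i) raises the order $\sqrt{\log n}$ of [12] to $\log n$, which is optimal. Part (ii) is optimal as well. Indyk, Price, and Woodruff [22] recover any vector, with constant probability and within twice its best $k$-term $l_2$ error, from $O(k\log\log n)$ adaptive measurements. With repetition, this gives any fixed accuracy and confidence on the $l_1$ ball from $O(\log\log n)$ measurements. We know of no earlier adaptive lower bound at fixed accuracy for this class that grows with $n$.

The $l_1$ ball therefore shows that the exponential term in (14) is necessary. The other term is attained too.

**Proposition 16.** *Let $q$ be a sufficiently large prime, $n=q^8$, and $j$ an integer with $1\le j\le\sqrt q$. There is a convex class in $\mathbb R^n$ on which the tolerance $1/10$ has dimension at least $(j\log n)/C$, but is met, with failure probability $1/3$, by $C(j+\log\log n)$ adaptive measurements.*

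*Proof.* For each polynomial $p$ over $\mathbb F_q$ of degree less than $j$, put
$$x_p=q^{-2}\sum_{a\in\mathbb F_q^4}e_{a,p(a)},$$
where $p$ acts coordinatewise. These $q^j$ unit vectors have mutual inner products between $0$ and $(j/q)^4\le q^{-2}$. Take their convex hull as the class. The dimension bound follows from (11).

Write $f=\sum_pw_px_p$ as a convex combination, and call $p$ *heavy* if $w_p\ge\eta:=1/200$. Choose $a\in\mathbb F_q^3$ uniformly. For fixed $p$, the other polynomials that agree with $p$ at $a$ have expected total weight at most $q^{-3/2}$. With probability at least $1-2\eta^{-2}q^{-1/2}$, this weight is less than $\eta/(2q)$ for every heavy $p$.

The probability vector $v_b=\sum_{p(a)=b}w_p$, $b\in\mathbb F_q^3$, is a linear function of $f$. By Remark 15, $O(\log\log q)$ adaptive measurements estimate it within $\eta/4$ with probability $0.99$. This produces a list of at most $2/\eta$ values $b$ that includes $p(a)$ for every heavy $p$.

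For each listed $b$, measure $v_b$ and
$$\sum_{p(a)=b}w_p\,p(l),\qquad l=1,\dots,j,$$
reading field elements as integers in $[0,q-1]$. These are also linear functions of $f$. If $b=p(a)$ for a heavy $p$, then dividing by $v_b$ and rounding gives $p(1),\dots,p(j)$, and hence $p$.

We obtain at most $2/\eta$ polynomials, including all heavy ones. Measure and return the projection of $f$ onto the span of the corresponding vectors $x_p$. The error is at most
$$\Big\|\sum_{w_p<\eta}w_px_p\Big\|_2\le\sqrt{\eta+q^{-2}}\le\frac1{10}.\qquad\square$$

## 4. Conclusion

For nonuniform recovery with Euclidean error, the packing dimension (11) determines the number of nonadaptive measurements for every tight frame and every convex class, up to a constant factor in the error. Gaussian matrices attain this number without any knowledge of the signal model. Adaptivity can reduce it at most exponentially, and by at most a factor of order $\log n$. The main remaining question is computational. Corollary 12 shows that the $l_1$-analysis method does not always reach the optimal number, and it would be useful to know for which frames a polynomial time decoder does.

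## References

[1] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Transactions on Information Theory*, vol. 51, pp. 4203–4215, 2005.

[2] D. L. Donoho, "Compressed sensing," *IEEE Transactions on Information Theory*, vol. 52, pp. 1289–1306, 2006.

[3] E. J. Candès, Y. C. Eldar, D. Needell, and P. Randall, "Compressed sensing with coherent and redundant dictionaries," *Applied and Computational Harmonic Analysis*, vol. 31, pp. 59–73, 2011.

[4] J. Lin, S. Li, and Y. Shen, "New bounds for restricted isometry constants with coherent tight frames," *IEEE Transactions on Signal Processing*, vol. 61, pp. 611–621, 2013.

[5] R. Zhang and S. Li, "Optimal D-RIP bounds in compressed sensing," *Acta Mathematica Sinica (English Series)*, vol. 31, pp. 755–766, 2015.

[6] Y. Wang and J. Wang, "Improved RIP conditions for compressed sensing with coherent tight frames," *Discrete Dynamics in Nature and Society*, 2017.

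[7] M. Kabanava and H. Rauhut, "Analysis $\ell_1$-recovery with frames and Gaussian measurements," arXiv:1306.1356.

[8] M. Genzel, G. Kutyniok, and M. März, "$\ell^1$-analysis minimization and generalized (co-)sparsity: when does recovery succeed?" arXiv:1710.04952.

[9] K. Do Ba, P. Indyk, E. Price, and D. P. Woodruff, "Lower bounds for sparse recovery," in *Proceedings of SODA*, 2010.

[10] E. Price and D. P. Woodruff, "Lower bounds for adaptive sparse recovery," in *Proceedings of SODA*, 2013.

[11] D. Krieg, E. Novak, and M. Ullrich, "On the power of adaption and randomization," arXiv:2406.07108.

[12] R. J. Kunsch, E. Novak, and M. Wnuk, "Randomized approximation of summable sequences – adaptive and non-adaptive," arXiv:2308.01705.

[13] D. Batenkov, O. Friedland, and Y. Yomdin, "Sampling, metric entropy and dimensionality reduction," arXiv:1308.2781.

[14] Y. Wu and S. Verdú, "Rényi information dimension: fundamental limits of almost lossless analog compression," *IEEE Transactions on Information Theory*, vol. 56, pp. 3721–3748, 2010.

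[15] A. Jalal, S. Karmalkar, A. G. Dimakis, and E. Price, "Instance-optimal compressed sensing via posterior sampling," in *Proceedings of ICML*, 2021.

[16] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*, Cambridge University Press, 2025.

[17] D.-J. Feng and H. Hu, "Dimension theory of iterated function systems," *Communications on Pure and Applied Mathematics*, vol. 62, pp. 1435–1500, 2009.

[18] P. Indyk and A. Naor, "Nearest-neighbor-preserving embeddings," *ACM Transactions on Algorithms*, vol. 3, no. 3, 2007.

[19] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[20] A. Cohen, W. Dahmen, and R. DeVore, "Compressed sensing and best $k$-term approximation," *Journal of the American Mathematical Society*, vol. 22, pp. 211–231, 2009.

[21] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *Journal of Complexity*, vol. 26, pp. 629–640, 2010.

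[22] P. Indyk, E. Price, and D. P. Woodruff, "On the power of adaptivity in sparse recovery," in *Proceedings of FOCS*, 2011.
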